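\documentclass[twoside]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Global exact attainability and optimal control with endpoint constraint for the bilinear wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wave equation on a compact connected manifold, controlled by a potential $u(t,x)$ supported in an open set $\omega$. The states lie in the energy space in dimensions one and two, or in a sufficiently regular Sobolev space in any dimension. Suppose that the additive wave equation is exactly controllable in time $T_0$ from a compact subset of $\omega$, as it is under the geometric control condition. Then an open dense set of pairs of states can be joined exactly by a potential in time $T_0$, and any two nonzero states can be joined in an explicit time independent of the states. If the control acts on the whole of a closed manifold or an interval, the least such time is twice the diameter. The quadratic optimal control problem with endpoint constraint is then solvable for all nonzero data. For the unit string with fixed ends, controlled everywhere during a time $T>2$, every optimal control satisfies the maximum principle in normal form, and penalization has an endpoint error of first order.

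\medskip
\noindent\textbf{Key words:} bilinear wave equation, exact controllability, minimal time, optimal control, endpoint constraint.
\end{abstract}

\section{Introduction and the problem statement}

An optimal control problem with endpoint constraint has a solution only if some control reaches the target. For bilinear partial differential equations this is hard to verify. Yahyaoui, Lafhim and Ouzahra \cite{YLO} assume that the target is attainable and obtain optimal controls as limits of penalized ones. They derive an optimality condition for the limit when the control is scalar and the system is commutative. Their first example is a string controlled by a distributed potential. It is not commutative, and the targets that they can treat have a special form. In this paper we determine when all nonzero targets are attainable, in any dimension and with localized controls, and we obtain the optimality system for the string.

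The study of the bilinear wave equation goes back to Ball, Marsden and Slemrod \cite{BMS}. They showed that with scalar controls the attainable set has empty interior in the energy space. Beauchard \cite{B} proved local exact controllability in stronger norms in dimension one. With distributed potentials, Khapalov \cite{K} reached classes of equilibrium states approximately, and Ouzahra \cite{O} reached certain equilibrium states exactly in dimension one. The example of \cite{YLO} rests on this last result. On tori, with finitely many scalar controls, Pozzoli \cite{P} and Beauchard, Perrin and Pozzoli \cite{BPP} proved global approximate controllability results, and \cite{BPP} identifies the minimal time in dimensions one and two. We know of no published result that joins two arbitrary nonzero states exactly.

Let $M$ be a smooth compact connected Riemannian manifold of dimension $d$ and diameter $D$. Let $\omega$ be a nonempty open subset of its interior $M^\circ$. If $M$ has a boundary, the Laplacian $\Delta$ carries the Dirichlet or the Neumann condition. We consider the real system
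\begin{equation}\label{sys}
\Box z:=\partial_t^2z-\Delta z=u(t,x)\,z,\qquad y(0)=y_0\in X,\qquad y:=(z,\partial_tz),
\end{equation}
where
\begin{itemize}
\item $X=X_s$, with $X_k=\mathcal H^{k+1}\times\mathcal H^k$ and $\mathcal H^k$ the Hilbert scale normed by $\|(1-\Delta)^{k/2}\cdot\|_{L^2}$;
\item $u\in L^2(0,T;U)$, where $U$ is the closure of $C_c^\infty(\omega)$ in $H^s(M)$.
\end{itemize}
Throughout the paper we make the following assumption:
\begin{center}
$(H)$\quad $s\ge0$ is an integer, and either $s+1>d/2$ or $(s,d)=(0,2)$.
\end{center}
For $d\le2$ this allows the energy space and $U=L^2(\omega)$. Given $r>0$ and a target $y_d\in X$, the problem of \cite{YLO} is
$$
(P)\qquad \min\ J(u):=\int_0^T\|y(t)\|_X^2\,dt+\frac r2\int_0^T\|u(t)\|_U^2\,dt\quad\text{over}\quad U_{ad}:=\{u:\ y(T)=y_d\},
$$
and its penalized version is
$$
(P_\epsilon)\qquad \min\ \|y(T)-y_d\|_X^2+\epsilon J(u)\quad\text{over}\quad L^2(0,T;U).
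$$
For a nonempty set $V\subset M$ and a nonzero state $y$ we put
$$
\rho(V)=\max_{x\in M}\dist(x,V),\qquad \rho(y)=\rho(\supp y),\qquad L=\rho(\omega).
$$

Suppose that the additive equation $\Box z=f$ is exactly controllable in time $T_0$ from a compact subset of $\omega$. We prove that $U_{ad}\neq\emptyset$ for an open dense set of pairs $(y_0,y_d)$ when $T=T_0$ (Theorem \ref{generic}), and for all nonzero $y_0,y_d$ when $T>T_0+2D+8L$ (Theorem \ref{global}). For compactly supported potentials, additive controllability from a compact subset of $\omega$ is also necessary. If $M$ is closed or an interval and $\omega=M^\circ$, all nonzero states can be joined if and only if $T\ge2D$ (Theorem \ref{time}). Theorems \ref{exist} and \ref{pmp} give the consequences for $(P)$.

The usual way to turn a source $f$ into a potential is to set $u=f/z$ (see \cite{K,O}). This fails on the nodal set of $z$. Our main observation is that a generic trajectory can be multiplied by a positive function so that the division becomes possible, with no change in its initial and final states.

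Section II contains the results and their proofs. Section III gives examples, including one in which exact controllability fails for every $\omega$ and $T$.

\section{Characterisation of the attainable states and of the optimal control}

\subsection{Preliminary}

Let $A(z,v)=(v,\Delta z)$, and let $S(t)$ be the group that it generates on each $X_k$. A solution of $\Box z=0$ is called \emph{free}. Elements of the Fr\'echet space $X_\infty=\bigcap_kX_k$ are called \emph{smooth states}. A \emph{light ray} is a curve $(t,c(t))$, where $c$ is a geodesic with unit speed.

\begin{df}
A pair $(y_0,y_d)$ is joined in time $T$ if $U_{ad}\ne\emptyset$. Property $(E_T)$ means that every state of $X$ is attained from $0$ in time $T$ by a solution of $\Box z=f$ with $f\in L^2(0,T;U)$. Property $(E_T^c)$ means that this can be done with all the $f(t)$ supported in one fixed compact subset of $\omega$.
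\end{df}

We use four known results.
\begin{itemize}
\item \textbf{Geometric control} (\cite{RT,BLR}, and \cite{DL,EZ} for $s\ge1$). Suppose that geodesics have no contact of infinite order with $\partial M$. If every generalized geodesic of length $T$ meets $\omega$, then $(E_T^c)$ holds.

\item \textbf{Unique continuation} (\cite{T}, see also \cite{LL}). Let $V\subset M^\circ$ be open and nonempty. A free solution that vanishes on $(-\tau,\tau)\times V$ vanishes at the interior points where $|t|+\dist(x,V)<\tau$. It is zero if $\tau>\rho(V)$. By convolution in time, this holds for data in any $X_k$, $k\in\mathbb Z$.

\item \textbf{Propagation of singularities} (\cite{H}, Theorem 26.1.1 and Section 17.4). Let $P=\Box-u$ with $u$ smooth. Over $\R\times M^\circ$, the set $WF(w)\setminus WF(Pw)$ is characteristic and propagates along the bicharacteristics, which project onto light rays. The free solution $G_x$ with data $(0,\delta_x)$ is singular at every $(\tau,x')$ with $\dist(x,x')=\tau$, for $\tau>0$ small, locally uniformly in $x\in M^\circ$.

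\item \textbf{Gaussian beams} (\cite{Ra}). Let $c:[0,t_*]\to M^\circ$ be a geodesic with unit speed. There are free trajectories $\Phi_k=(\varphi_k,\partial_t\varphi_k)$ whose initial states have norm one in $X$, tend weakly to $0$ and are supported in a prescribed neighbourhood of $c(0)$, with the following property. If $a$ is smooth and $a(t,c(t))\equiv0$, then $a(t)\Phi_k(t)\to0$ in $H^{s+1}\times H^s$ for each $t\in[0,t_*]$.
\end{itemize}

If $s+1>d/2$, let $Y=H^\sigma(M)$ with $\max(s,d/2)<\sigma<s+1$. If $(s,d)=(0,2)$, let $Y=C(M)$. In both cases $Y\subset C(M)$, smooth functions are dense in $Y$, and multiplication is bounded from $Y\times U$ to $U$.

\begin{lem}\label{wp}
System (\ref{sys}) has a unique mild solution $y\in C([0,T];X)$ with $z\in L^8(0,T;Y)$. It propagates with speed at most one and depends smoothly on $(y_0,u)$. When $(y_0,u)$ stays in a bounded set, $y$ is bounded and $z$ stays in a compact subset of $L^8(0,T;Y)$. For each $t$, the map $(y_0,u)\mapsto y(t)$ is weakly sequentially continuous.
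\end{lem}

\pf For the equation $\Box z=f$, the map $(y_0,f)\mapsto z$ is compact from $X\times L^1(0,T;U)$ to $L^8(0,T;Y)$. If $s+1>d/2$, this is Ascoli's theorem. If $(s,d)=(0,2)$, free solutions satisfy the Strichartz estimate
$$\|z\|_{L^8((0,T)\times M)}\le C\|y(0)\|_{\mathcal H^{5/8}\times\mathcal H^{-3/8}}$$
(\cite{BSS}, Theorem 1.1). With Duhamel's formula, it bounds $(1-\Delta)^{3/16}z$ in $L^8$ for $(y_0,f)\in X\times L^1(0,T;U)$. Since $3/8>2/8$, the operator $(1-\Delta)^{-3/16}$ is compact from $L^8(M)$ to $C(M)$, and the Aubin--Lions lemma applies.

Picard iteration therefore converges on every interval on which the $L^2$ norm of $u$ is below a fixed constant. The number of intervals needed is bounded in terms of $\|u\|$. This proves all assertions but the last. If the data and the controls $u_k$ converge weakly, a subsequence of $z_k$ converges strongly in $L^8(0,T;Y)$. We can then pass to the weak limit in $u_kz_k$ and use uniqueness. \epf

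\subsection{From additive controls to bilinear controls}

Write $\langle d\zeta,d\gamma\rangle=\partial_t\zeta\,\partial_t\gamma-\nabla\zeta\cdot\nabla\gamma$. To a smooth function $\zeta$ we associate the vector field $Z\gamma=\langle d\zeta,d\gamma\rangle$. Given an open set $O\Subset(0,T)\times\omega$, let $\Sigma=\{\zeta=0\}\cap O$, and consider two conditions:
\begin{itemize}
\item[$(N_1)$] $d\zeta\neq0$ on $\Sigma$, and $\Sigma$ contains no nontrivial arc of an integral curve of $Z$;
\item[$(N_2)$] $\Sigma$ contains no nontrivial arc of a light ray.
\end{itemize}
Both are preserved when $\zeta$ is multiplied by a smooth positive function, because on $\Sigma$ the field $Z$ is multiplied by the same function.

\begin{lem}\label{gauge}
Assume $(N_1)$.
\begin{enumerate}
\item For every $h\in C_c^\infty(O)$ there are $\gamma,v\in C_c^\infty(O)$ with $2Z\gamma=h+\zeta v$.
\item If $\Box\zeta\in C_c^\infty(O)$, there are $\gamma,u\in C_c^\infty(O)$ such that $z=e^\gamma\zeta$ solves $\Box z=uz$. In particular, $z$ and $\zeta$ have the same initial and final states.
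\end{enumerate}
\end{lem}

\pf By a partition of unity, we may suppose that $h$ is supported in a small neighbourhood of one point. If $\zeta\ne0$ there, take $\gamma=0$ and $v=-h/\zeta$.

Otherwise $Z\ne0$ at this point. Choose a coordinate box in $O$, centred at the point, with coordinates $(\theta,\theta')$ in which $Z=\partial_\theta$. By $(N_1)$, there are $0<\theta_1<\theta_2$ such that the segment $[\theta_1,\theta_2]\times\{0\}$ lies in the box and avoids $\Sigma$. After shrinking the box in $\theta'$, we have $\zeta\neq0$ whenever $\theta_1\le\theta\le\theta_2$. For $h$ supported in the part $\theta<\theta_1$ of the box, put
$$\gamma(\theta,\theta')=\tfrac12\chi(\theta)\int_{-\infty}^\theta h(\vartheta,\theta')\,d\vartheta,$$
where $\chi$ is smooth, equal to $1$ for $\theta\le\theta_1$ and to $0$ for $\theta\ge\theta_2$. Then $2Z\gamma-h$ has compact support in $O\setminus\Sigma$, which proves 1.

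For 2, apply 1 to $h=-\Box\zeta$. We obtain
$$\Box(e^\gamma\zeta)=e^\gamma\big(\Box\zeta+2Z\gamma+\zeta\,\Box\gamma+\zeta\langle d\gamma,d\gamma\rangle\big)=\big(v+\Box\gamma+\langle d\gamma,d\gamma\rangle\big)e^\gamma\zeta.$$
\epf

The next lemma shows that the two conditions can be obtained without changing the source.

\begin{lem}\label{transv}
Let $\zeta_0$ be smooth on $[0,T]\times M$. There are free solutions $\varphi$, with smooth initial states arbitrarily close to $0$, such that $\zeta=\zeta_0+\varphi$ satisfies $(N_1)$ and $(N_2)$.
\end{lem}

\pf At an interior point $m$, the jets of free solutions are parametrized by the jets of their Cauchy data at the time of $m$, and these are arbitrary. By compactness, there is a finite-dimensional space $E$ of smooth free solutions that realizes all such jets of order $2d$ at every $m\in\overline O$. It suffices to find small $\varphi\in E$ for which none of the following systems has a solution:
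\begin{enumerate}
\item[(a)] $\zeta(m)=0$ and $d\zeta(m)=0$, with $m\in O$;
\item[(b)] $Z^j\zeta(m)=0$ for $0\le j\le d+1$, with $m\in O$ and $d\zeta(m)\ne0$;
\item[(c)] the derivatives of orders $0,\dots,2d$ of $\zeta$ along a light ray vanish at some $m\in O$.
\end{enumerate}
Systems (a) and (b) have $d+2$ equations in the $d+1$ unknowns $m$. System (c) has $2d+1$ equations in $2d$ unknowns, namely $m$ and the direction of the ray.

We claim that in each system the differentials of the equations with respect to $\varphi\in E$ are independent. For (a), this holds because the first-order jet is arbitrary. In (b) and (c), the equation of index $j$ involves only the $j$-jet of $\zeta$. Let $e\ne0$ be the vector $Z(m)$ in (b), and the tangent to the ray in (c). Null covectors span the cotangent space, so there is a null covector $\ell$ with $\ell(e)\neq0$. In coordinates centred at $m$, the polynomial $\ell^j$ solves the principal part of the wave equation frozen at $m$. Hence it is the leading Taylor term of some $\varphi_j\in E$.

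Varying $\varphi$ in the direction $\varphi_j$ leaves the equations of index less than $j$ unchanged. The derivative of the equation of index $j$ is a nonzero multiple of $\ell(e)^j$. In (b), this follows from $Z\zeta=\langle d\zeta,d\zeta\rangle$ and
$$Z^j\zeta=2D^j\zeta(Z,\dots,Z)+\text{a function of the $(j-1)$-jet},\qquad j\ge2.$$
The Jacobian matrix in the directions $\varphi_j$ is thus triangular and invertible, which proves the claim.

With $\varphi$ counted among the unknowns, the solutions of each system form a manifold of dimension $\dim E-1$. Its projection to $E$ has measure zero. \epf

We now compare the linearized bilinear system with the additive one.

\begin{lem}\label{div}
Let $P=\Box-u$ with $u\in C_c^\infty(O)$. Let $\zeta$ be a smooth solution of $P\zeta=0$ that satisfies $(N_1)$ and $(N_2)$. Every $f\in L^2(0,T;U)$ with compact support in $O$ can be written as
\begin{equation}\label{dec}
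f=Pw+\zeta v,
\end{equation}
where the distribution $w$ and the function $v\in L^2(0,T;U)$ have compact support in $O$.
\end{lem}

\pf Since $P(\zeta\gamma)=2Z\gamma+\zeta\,\Box\gamma$, Lemma \ref{gauge} gives (\ref{dec}) for $f\in C_c^\infty(O)$. We may therefore work modulo $C_c^\infty(O)$. We may also use complex functions and take real parts at the end.

A pseudodifferential partition of unity splits $f$ into finitely many pieces. Each piece $g$ has support near one point $m\in O$ and wave front set in a small conic neighbourhood of one covector at $m$. If this covector is not characteristic, an elliptic parametrix gives $g=Pw$ modulo $C_c^\infty(O)$.

Suppose that it is characteristic. Its spatial component is then nonzero, so $f$ is microlocally in the space-time space $H^s$ there, and $g\in H^s$. By $(N_2)$, the associated light ray avoids $\Sigma$ during some interval $[t_1,t_2]$ after $m$, as close to $m$ as we wish. We choose this interval, and then the neighbourhoods, with three properties:
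\begin{itemize}
\item $g$ is supported in $\{t<t_1\}$;
\item the future of $\supp g$, up to time $t_2$, is a compact subset of $O$;
\item all light rays issued from $WF(g)$ avoid $\Sigma$ during $[t_1,t_2]$.
\end{itemize}
Let $w$ solve $Pw=g$ with zero initial state. Let $\chi(t)$ be smooth, equal to $1$ for $t\le t_1$ and to $0$ for $t\ge t_2$. Then $\chi w$ has compact support in $O$, and
$$g=P(\chi w)-(\chi''w+2\chi'\partial_tw).$$
The last term belongs to $L^2(0,T;U)$. By propagation of singularities, its singular support avoids $\Sigma$. Hence it has the form $\zeta v$ modulo $C_c^\infty(O)$. \epf

\begin{thm}\label{generic}
Assume $(H)$.
\begin{enumerate}
\item If $(E_T^c)$ holds, there is an open dense set of pairs in $X\times X$ that are joined in time $T$ by controls with compact support in $(0,T)\times\omega$.
\item If $(E_T^c)$ fails, the states attained by such controls from any given $y_0$ form a meagre subset of $X$. If $(E_T)$ fails, the same is true when all controls are allowed.
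\end{enumerate}
\end{thm}

\pf \textbf{1.} Restricting the sources to $[\delta,T-\delta]$ changes the additive endpoint operator by $O(\sqrt\delta)$ in norm, and surjectivity is an open property. So there is a compact set $K\subset(0,T)\times\omega$ from which the additive equation is exactly controllable.

By controllability and density, the pairs of end states of smooth trajectories $\zeta_0$ with $\Box\zeta_0\in C_c^\infty((0,T)\times\omega)$ are dense in $X\times X$. Take such a $\zeta_0$, and let $O$ contain $K\cup\supp\Box\zeta_0$. Lemmas \ref{transv} and \ref{gauge} give $u\in C_c^\infty(O)$ and a smooth solution $\zeta$ of $P\zeta=0$. It satisfies $(N_1)$ and $(N_2)$, and its end states are as close as we wish to those of $\zeta_0$.

Given a state in $X$, let $w_1$ attain it from $0$, with $\Box w_1$ supported in $K$. Then $f=Pw_1=\Box w_1-uw_1$ belongs to $L^2(0,T;U)$ and has compact support in $O$. With $w,v$ as in (\ref{dec}), the function $w_1-w$ solves the linearized equation $P(w_1-w)=v\zeta$ and has the same end states as $w_1$.

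Thus the map $(y_0,v)\mapsto(y_0,y(T))$, where $y$ has control $u+v$ and $\supp v\subset\overline O$, has a surjective derivative along $\zeta$. By the surjective form of the inverse function theorem, its image contains a neighbourhood of the pair of end states of $\zeta$.

\textbf{2.} By Lemma \ref{wp}, $y(T)-S(T)y_0$ lies in the range of the additive endpoint operator on $L^{8/5}(0,T;U)$. This range is either meagre or equal to $X$. Suppose that it equals $X$. Then the unit ball is attained by a bounded set of sources $f$. Deleting the times at which $\|f(t)\|_U>R$ changes the final state by $O(R^{-3/5})$. Choose $R$ so that this error is at most $1/2$. Correcting the error repeatedly gives $(E_T)$. For controls with compact support, apply this argument to each member of a countable exhaustion of $\omega$ by compact sets. \epf

\subsection{Attainability of all nonzero states}

It remains to move an arbitrary pair into the open set of Theorem \ref{generic}. For smooth states, write $y\leadsto y'$ if $y'$ is a limit in $X_\infty$ of states attained from $y$ in times $t_k\to0$, by controls in $C_c^\infty((0,t_k)\times\omega)$. This relation is transitive, because each such control has a continuous propagator on $X_\infty$. A \emph{critical zero} of a function on $M$ is a zero at which its gradient vanishes.

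Short-time limits like those in the first assertion below are the basic tool of \cite{P,BPP}. Enlarging a set of available moves by iteration is the saturation method of \cite{AS}.

\begin{lem}\label{moves}
Let $(z,v)$ be a smooth state and let $q,h\in C_c^\infty(\omega)$.
\begin{enumerate}
\item $(z,v)\leadsto(z,v+qz)$ and $(z,v)\leadsto(e^qz,e^{-q}v)$. The same limits hold in $X$ for every state in $X$, with uniformly bounded propagators.
\item If $z$ has no critical zero on $\supp h$, then $(z,v)\leadsto(z,v+h)$.
\item If neither $z$ nor $z+h$ has a critical zero on $\supp h$, then $(z,v)\leadsto(z+h,v)$.
\end{enumerate}
\end{lem}

\pf Fix $0\le\theta\in C_c^\infty(0,1)$ with integral one, and put $\theta_\delta(t)=\theta(t/\delta)/\delta$.

\textbf{1.} If $B$ is bounded on $X_k$, the solution of $\dot y=Ay+\theta_\delta By$ satisfies $y(\delta)\to e^By(0)$ in $X_k$. Indeed, the $n$th term of its Picard series is bounded by $C^{n+1}\|y(0)\|/n!$ and tends to $B^ny(0)/n!$. The control $u=\theta_\delta q$ corresponds to $B(z,v)=(0,qz)$. Next take $\beta=\theta_\delta q$ and $u=\partial_t\beta+\beta^2$. Then $(z,\partial_tz-\beta z)$ solves the above system with $B(z,v)=(qz,-qv)$, and it equals the state at the times $0$ and $\delta$.

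\textbf{2.} Take $q$ equal to a large constant near $\supp h$, and put $(z',v',h')=(e^qz,e^{-q}v,e^{-q}h)$. Then
$$|v'|+|h'|<|\nabla z'|\quad\text{on }\{z'=0\}\cap\supp h.$$
Solve $\Box\zeta=\theta_\delta h'$ with data $(z',v')$. Uniformly for $0\le t\le\delta$,
$$(\zeta,\partial_t\zeta)(t)=\Big(z',\ v'+h'\int_0^t\theta_\delta\Big)+O(\delta)\quad\text{in }X_\infty.$$
So, for small $\delta$, we have $Z\zeta=\langle d\zeta,d\zeta\rangle<0$ at all zeros of $\zeta$ in a neighbourhood $O$ of the support of the source. Thus $(N_1)$ holds, and Lemma \ref{gauge} gives $(z',v')\leadsto(z',v'+h')$. We conclude by applying 1 before and after this move.

\textbf{3.} By 2, $(z,v)\leadsto(z,v+h/\delta)$. Free evolution for time $\delta$ leads to $(z+h,v+h/\delta)+O(\delta)$. For small $\delta$, we can apply 2 again, with $-h/\delta$ in place of $h$. \epf

\begin{lem}\label{dense}
Let $V\subset\omega$ be open and nonempty, and let $\tau>\rho(V)+2L$. The states attained in time $\tau$ from the set $\{0\}\times C_c^\infty(V)$, by controls in $C_c^\infty((0,\tau)\times\omega)$, are dense in $X$.
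\end{lem}

\pf Let $\mathcal R(t)$ be the set of limits in $X_\infty$ of states attained in this way at times tending to $t$. It is closed, it is stable under $\leadsto$, and $S(t')\mathcal R(t)\subset\mathcal R(t+t')$ for $t'\ge0$. Say that a space of smooth states \emph{sees} a point $x$ if the first component of one of its elements is nonzero at $x$. For open $W\subset\omega$, put
$$E_W(t',t)=\operatorname{span}\{S(t-t'')y:\ y\in C_c^\infty(W)^2,\ t'\le t''\le t\}.$$

\textbf{Step 1: if a linear space $E\subset\mathcal R(t)$ sees every point of $W$, then $E+C_c^\infty(W)^2\subset\mathcal R(t)$.}

Let $(z,v)\in E$ and $h_1,h_2\in C_c^\infty(W)$. Some finite-dimensional $E_0\subset E$ sees every point of a neighbourhood of $\supp h_1\cup\supp h_2$. By the parametric Sard theorem, for almost every $(e_1,e_2)\in E_0$, neither $z+e_1$ nor $z+e_1+h_1$ has a critical zero there. Lemma \ref{moves} gives $(z+e_1+h_1,v+e_2+h_2)\in\mathcal R(t)$. Now let $(e_1,e_2)\to0$.

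\textbf{Step 2: $C_c^\infty(V)^2\subset\mathcal R(0)$.}

For $h\in C_c^\infty(V)$ we have $S(\delta)(0,h/\delta)=(h+O(\delta^2),\,h/\delta+O(\delta))$. Apply the first move of Lemma \ref{moves} with $q=-\chi/\delta$, where $\chi\in C_c^\infty(\omega)$ equals $1$ on $\supp h$. The result is $(h,0)+O(\delta)$. Hence $C_c^\infty(V)\times\{0\}\subset\mathcal R(0)$, and Step 1 applies.

\textbf{Step 3: persistence in time.}

Choose a finite union $V'\Subset V$ of geodesic balls with a small common radius $a$, such that $\rho(V')+2L<\tau$. The first component of $S(t)(h_1,h_2)$ at $x$ is
\begin{equation}\label{green}
\langle\partial_tG_x(t),h_1\rangle+\langle G_x(t),h_2\rangle.
\end{equation}
If $x\in V'$ and $0<t<a$, the sphere with centre $x$ and radius $t$ meets $V'$. Since $G_x$ is singular there, its Cauchy data at time $t$ cannot vanish on $V'$. So $S(t)C_c^\infty(V')^2$ sees every point of $V'$.

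We alternate free evolution and Step 1 along arbitrary partitions with mesh less than $a$. This shows that, for every linear space $E$ with $C_c^\infty(V')^2\subset E\subset\mathcal R(t')$,
\begin{equation}\label{pers}
S(t-t')E+E_{V'}(t',t)\subset\mathcal R(t),\qquad t\ge t'.
\end{equation}
In particular, $E_{V'}(0,t)\subset\mathcal R(t)$.

\textbf{Step 4: extension to $\omega$.}

Choose $\rho(V')<t_1<t_2<\tau$ with $t_2-t_1>2L$. For $t\ge t_1$, the space $E_{V'}(0,t)$ sees every $x\in\omega$. Otherwise, by (\ref{green}) and oddness in time, $G_x$ would vanish on $(-t,t)\times V'$, which contradicts unique continuation.

Alternating (\ref{pers}) and Step 1 with $W=\omega$, we obtain $E_\omega(t_1,t_2)\subset\mathcal R(t_2)$. A continuous functional on $X$ that annihilates $E_\omega(t_1,t_2)$ defines a free solution vanishing on $(t_1,t_2)\times\omega$. It is zero by unique continuation. So $\mathcal R(t_2)$ is dense in $X$, and so is $S(\tau-t_2)\mathcal R(t_2)$. Extending the controls by zero shows that this last set lies in the closure of the states attained at time $\tau$. \epf

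The preceding lemma concerns smooth states. We reduce to this case by making a smooth part of the state much larger than the rest.

\begin{lem}\label{amp}
Let $y_0\in X$ and $t_0>0$. Suppose that the first component $z_1$ of $S(t_0)y_0$ belongs to $Y$, and that $V=\{x\in\omega:z_1(x)\neq0\}$ is nonempty. Let $\tau>\rho(V)+2L$, and let $\mathcal N\subset X$ be open and nonempty. For every sufficiently large $\Lambda$, a control in $C_c^\infty((0,t_0+\tau)\times\omega)$ steers $y_0$ into $\Lambda\mathcal N$ at time $t_0+\tau$.
\end{lem}

\pf Lemma \ref{dense} gives $h\in C_c^\infty(V)$ and a control of duration $\tau$ whose propagator $\Pi$ satisfies $\Pi(0,h)\in\mathcal N$. The function $h/z_1$ has compact support in $V$ and belongs to $H^s$: it is continuous, and it belongs to $H^{s+1}$ when $s+1>d/2$. Approximating it, we find $q\in C_c^\infty(V)$ with $\Pi(0,qz_1)\in\mathcal N$. For all large $\Lambda$, linearity gives
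$$\Pi\big(S(t_0)y_0+(0,\Lambda qz_1)\big)\in\Lambda\mathcal N.$$
Fix such a $\Lambda$. Use the zero control until time $t_0-\delta$, then the first move of Lemma \ref{moves} with $\Lambda q$ until time $t_0$, and then the control defining $\Pi$. For small $\delta$, the final state lies in $\Lambda\mathcal N$. \epf

\begin{thm}\label{global}
Assume $(H)$, and let $T>T_0+2D+8L$.
\begin{enumerate}
\item If $(E^c_{T_0})$ holds, any two nonzero states of $X$ are joined in time $T$ by a control with compact support in $(0,T)\times\omega$.
\item Suppose that $M$ is closed or that the boundary condition is Neumann's. If $(E_{T_0})$ holds, any two nonzero states are joined in time $T$ by a control in $L^2(0,T;U)$.
\end{enumerate}
\end{thm}

\pf There are nonempty open sets $\mathcal N_0,\mathcal N_1\subset X$ such that all pairs in $\mathcal N_0\times\mathcal N_1$ are joined in time $T_0$. In case 1, this is Theorem \ref{generic}. In case 2, the linearization at $z\equiv1$, $u=0$ is the additive equation, and the inverse function theorem applies. Since (\ref{sys}) is linear in the state, all pairs in $\Lambda\mathcal N_0\times\Lambda\mathcal N_1$ are joined too.

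Put $T_1=(T-T_0)/2$ and choose $\eta>0$ with $T_1>D+4L+\eta$. By unique continuation, the free solution issued from $y_0\neq0$ does not vanish identically on $(0,2L+\eta)\times\omega$. It belongs to $Y$ at almost every time. Hence Lemma \ref{amp} applies with some $t_0<2L+\eta$ and with $\tau=T_1-t_0>D+2L$.

For all large $\Lambda$, we can therefore steer $y_0$ into $\Lambda\mathcal N_0$ in time $T_1$. By time reversal, for all large $\Lambda$, some state of $\Lambda\mathcal N_1$ is steered exactly to $y_d\ne0$ in time $T_1$. Take the same $\Lambda$ in both constructions and concatenate the three controls. \epf

By Theorem \ref{generic}, each assertion has a converse. Joining all nonzero states in some fixed time is thus equivalent to the corresponding additive controllability in some time. The zero state must be excluded, because the propagators of (\ref{sys}) are linear and invertible.

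\subsection{The minimal time}

\begin{thm}\label{time}
Assume $(H)$. Let $M$ be a closed manifold or an interval, and let $\omega=M^\circ$.
\begin{enumerate}
\item Nonzero states $y_0,y_d$ are joined in every time $T>\rho(y_0)+\rho(y_d)$.
\item All pairs of nonzero states are joined in time $T$ if and only if $T\ge2D$.
\end{enumerate}
\end{thm}

\pf \textbf{Step 1: sufficiency.} Here $L=0$, and $(E_{T_0}^c)$ holds for every $T_0>0$. Cover $\supp y_0$ by finitely many balls of radius $\eta/2$ centred in it. Each ball carries a test function $\psi\in C_c^\infty(M^\circ)$ that has a nonzero pairing with at least one component of $y_0$. The pairing of $\psi$ with the free displacement is a $C^1$ function of time whose value or derivative at $0$ is nonzero. So it is nonzero for all small $t_0>0$.

For these $t_0$, the set $V$ of Lemma \ref{amp} satisfies $\rho(V)\le\rho(y_0)+\eta$. The same holds backwards from $y_d$. The proof of Theorem \ref{global} now gives 1.

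Distance spheres have measure zero, whereas the support of a nonzero state $y$ has positive measure. Hence $\rho(y)<D$, and $T\ge2D$ is sufficient.

\textbf{Step 2: a family of initial states for $T<2D$.} Let $c:[0,D]\to M$ be a minimizing geodesic. Choose $t_*\in(T/2,\min(T,D))$ and $b\in(0,D-t_*)$. Let $X^b$ be the closed subspace of states supported in the closed ball with centre $c(0)$ and radius $b$. Fix a nonzero $y_d\in X^b$. By finite speed of propagation, a trajectory from $X^b$ to $y_d$ satisfies
\begin{equation}\label{cone}
z(t,x)=0\quad\text{if}\quad\dist(x,c(0))\ge b+\min(t,T-t).
\end{equation}
Let $F_n$ be the set of $y_0\in X^b$ of norm at most $n$ that are joined to $y_d$ by a control of norm at most $n$. By Lemma \ref{wp}, $F_n$ is closed. The corresponding functions $z$ lie in a compact set $\mathcal K\subset L^8(0,T;Y)$, whose elements satisfy (\ref{cone}) for almost every $t$. By Baire's theorem, it suffices to show that $F_n$ has empty interior in $X^b$.

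\textbf{Step 3: $F_n$ has empty interior.} Suppose that it contains a closed ball with centre $\bar y$ and radius $\kappa>0$. For $0<\eta<\min(b,2t_*-T)$, take Gaussian beams $\Phi_k$ along
$$c_\eta(t)=c(b-\eta+t),\qquad0\le t\le t_*,$$
with $\Phi_k(0)\in X^b$. Let $y_k=(z_k,\partial_tz_k)$ join $\bar y+\kappa\Phi_k(0)$ to $y_d$, with a control of norm $\|u_k\|\le n$. Writing $\langle\cdot,\cdot\rangle_s$ for the scalar product of $\mathcal H^s$, we have
$$\frac d{dt}\langle y_k,\Phi_k\rangle_X=\langle\partial_tz_k,\varphi_k\rangle_s+\langle z_k,\partial_t\varphi_k\rangle_s+\langle u_kz_k,\partial_t\varphi_k\rangle_s.$$
The first two terms tend to zero uniformly, because $\Phi_k\to0$ in $X_{s-1}$. The pairing $\langle y_k,\Phi_k\rangle_X$ tends to $\kappa$ at time $0$. It tends to $0$ at time $t_*$, since the scalar product is local and, by (\ref{cone}), $y_k(t_*)$ vanishes in a fixed neighbourhood of $c_\eta(t_*)$. Along a subsequence $z_k\to z\in\mathcal K$, and therefore
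$$\kappa=\lim_k\Big|\int_0^{t_*}\langle u_kz,\partial_t\varphi_k\rangle_s\,dt\Big|.$$
Multiplication by a smooth function $a$ is self-adjoint on $H^s$ up to a compact operator. Applying the concentration property of the beams to $a-a(t,c_\eta(t))$, we get
$$\limsup_k\Big|\int_0^{t_*}\langle u_ka,\partial_t\varphi_k\rangle_s\,dt\Big|\le Cn\,\|a(t,c_\eta(t))\|_{L^2(0,t_*)},$$
with $C$ independent of $\eta$. By density, this extends to $a\in L^8(0,T;Y)$. Hence
$$\kappa\le Cn\sup_{z\in\mathcal K}\|z(t,c_\eta(t))\|_{L^2(0,t_*)}.$$
Every $z\in\mathcal K$ vanishes along $c_0$, by (\ref{cone}). Since $\mathcal K$ is compact in $L^8(0,T;C(M))$, the right-hand side tends to zero with $\eta$. This is a contradiction. \epf

\subsection{Optimal control for the problem $(P)$}

The following argument is the penalization argument of \cite{YLO}. Their compactness hypotheses are not available here, since $u\mapsto uz$ is in general not compact on $U$. The weak continuity of Lemma \ref{wp} takes their place.

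\begin{thm}\label{exist}
Assume $(H)$ and $U_{ad}\ne\emptyset$. (The latter holds for all nonzero $y_0,y_d$ under the hypotheses of Theorem \ref{global}, or those of Theorem \ref{time} with $T\ge2D$.) Then $(P)$ and $(P_\epsilon)$ have solutions. Every sequence of solutions $u_\epsilon$ of $(P_\epsilon)$ with $\epsilon\to0$ has a subsequence that converges strongly in $L^2(0,T;U)$ to a solution of $(P)$.
\end{thm}

\pf By Lemma \ref{wp}, each term of the two costs is weakly lower semicontinuous, and $U_{ad}$ is weakly sequentially closed. Coercivity gives minimizers. If $J^*$ is the value of $(P)$, then
$$\|y_\epsilon(T)-y_d\|_X^2+\epsilon J(u_\epsilon)\le\epsilon J^*.$$
So a subsequence converges weakly to some $u^*\in U_{ad}$, and
$$J^*\le J(u^*)\le\liminf J(u_\epsilon)\le\limsup J(u_\epsilon)\le J^*.$$
Both terms of $J$ are lower semicontinuous, so each of them converges. In particular $\|u_\epsilon\|\to\|u^*\|$, and the convergence is strong. \epf

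In infinite dimension, the maximum principle can fail for a point target (see \cite{LY}, Chapter 4). For the string it holds at every optimal control. We write $\mathcal B(u,(z,v))=(0,uz)$.

\begin{thm}\label{pmp}
Let $M=[0,1]$ with the Dirichlet condition, $\omega=(0,1)$, $s=0$ and $T>2$. Let $y_0,y_d\in H_0^1\times L^2$ be nonzero.
\begin{enumerate}
\item The endpoint map $F:u\mapsto y(T)$ has a surjective derivative at every control.
\item For each solution $u^*$ of $(P)$, with state $y^*=(z^*,\partial_tz^*)$, there is a unique $p\in X$ such that
$$u^*=-\frac1r\,z^*\phi_2,$$
where $\phi=(\phi_1,\phi_2)$ is the mild solution of
$$\dot\phi=-A^*\phi-\mathcal B(u^*(t),\cdot)^*\phi-2y^*,\qquad\phi(T)=p.$$
\item The solutions of $(P_\epsilon)$ satisfy $\|y_\epsilon(T)-y_d\|_X=O(\epsilon)$. Along any sequence with $u_\epsilon\to u^*$, we have $2(y_\epsilon(T)-y_d)/\epsilon\to p$ in $X$.
\end{enumerate}
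\end{thm}

\pf Let $Q=(0,T)\times(0,1)$. By duality, assertion 1 is equivalent to the inequality
\begin{equation}\label{obs}
\|(\varphi,\partial_t\varphi)(T)\|_{L^2\times H^{-1}}\le C\|z\varphi\|_{L^2(Q)}
\end{equation}
for all solutions of $\Box\varphi=u\varphi$. Extend $u$ by zero for $t\notin(0,T)$, and then evenly and $2$-periodically in $x$. The functions $z$ and $\varphi$ become solutions on $\R^2$ that are odd and $2$-periodic in $x$, and $z$ is continuous. Below, a rectangle is a product of intervals in the characteristic coordinates $t+x$ and $t-x$.

We use uniqueness for the Goursat problem. If $z$ vanishes on two adjacent sides of a closed rectangle, it vanishes on the rectangle. If $\varphi$ vanishes near two adjacent sides, it vanishes near the rectangle. Indeed, in both cases the solution $w$ equals a constant times the integral of $uw$ over the subrectangle based at the common corner. It is therefore bounded, and Gronwall's lemma makes it zero. In the second case we first enlarge the rectangle slightly.

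\textbf{Step 1: (\ref{obs}) holds up to a compact term.} We claim that the continuous function
$$b(\xi)=\int_0^Tz(t,\xi+t)^2\,dt$$
is positive. If $b(\xi)=0$, then, since $T>2$, $z$ vanishes on a characteristic segment from $(t_0,k)$ to $(t_0+1,k+1)$ with $k\in\mathbb Z$. It also vanishes on the reflection of this segment in the line $x=k$. It then vanishes on the rectangle spanned by the two segments. Thus $y(t_0+1)=0$, which is impossible.

Let $\varphi^0$ be the free solution with the same data as $\varphi$ at time $T$. It has the form $g(x-t)-g(-x-t)$, where $g$ is $2$-periodic with mean zero, and $\|g\|_{L^2(0,2)}$ is equivalent to the left-hand side of (\ref{obs}). The source $u\varphi$ lies in $L^2(0,T;L^1)\subset L^2(0,T;\mathcal H^{-3/4})$, so $g\mapsto\varphi-\varphi^0$ is compact into $L^2(Q)$. Moreover, $\|z\varphi^0\|_{L^2(Q)}^2$ equals $\int_0^2bg^2$ plus a quadratic form in $g$ with a bounded kernel. This form is compact. It remains to prove that $z\varphi=0$ in $Q$ implies $\varphi=0$.

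\textbf{Step 2: the zero set of $\varphi$.} Let $\mathcal Z$ be the largest open subset of $\R^2$ on which $\varphi=0$. Suppose that $\mathcal Z$ contains a closed rectangle, possibly degenerate, and a characteristic segment issued from it. By Goursat uniqueness, it contains the smallest rectangle containing both. Any two points of a component of $\mathcal Z$ are linked by a finite chain of characteristic segments. By induction, the component contains the rectangle that they span. Hence every component is an open rectangle, possibly unbounded.

\textbf{Step 3: injectivity.} Suppose that $z\varphi=0$ in $Q$ and $\varphi\ne0$. Choose $m=(t_0,x_0)$ with $1<t_0<T-1$ and $z(m)\ne0$. Every point of the strip $0<t<T$ at which $z\ne0$ belongs to $\mathcal Z$. So $m$ lies in a component $R$ of $\mathcal Z$, and $z=0$ on the part of $\partial R$ in the strip.

If $R$ meets no line $x=k$ with $k\in\mathbb Z$, its width is at most one. Its height equals its width, so all of $\partial R$ lies in the strip.

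If $R$ meets such a line, it is symmetric about it. As $\varphi\neq0$, it cannot contain a closed horizontal segment of length two. Hence
$$R=\{|t-t_1|+|x-k|<a\}\quad\text{with }a\le1\text{ and }|t_1-t_0|<a.$$
Its two lower sides lie in the strip if $t_1\ge t_0$, and its two upper sides do if $t_1\le t_0$.

In all cases $z$ vanishes on two adjacent sides of $R$. Therefore $z(m)=0$, a contradiction. This proves (\ref{obs}).

\textbf{Step 4: the multipliers.} Since $F'(u^*)$ is onto, the Lagrange multiplier theorem gives a unique $p$ with $\nabla J(u^*)+F'(u^*)^*p=0$. In terms of the adjoint state, this equation reads $ru^*+z^*\phi_2=0$, which is assertion 2.

For $(P_\epsilon)$ we have $\nabla J(u_\epsilon)+F'(u_\epsilon)^*p_\epsilon=0$, where $p_\epsilon=2(y_\epsilon(T)-y_d)/\epsilon$. If $u_\epsilon\to u^*$ strongly, then
$$p_\epsilon=-\big(F'(u_\epsilon)F'(u_\epsilon)^*\big)^{-1}F'(u_\epsilon)\nabla J(u_\epsilon)\longrightarrow p.$$
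By Theorem \ref{exist}, every sequence with $\epsilon\to0$ has such a subsequence. So $p_\epsilon$ is bounded as $\epsilon\to0$, and assertion 3 follows. \epf

\section{Examples}

\subsection{Vibrating string}

Consider $\partial_t^2z=\partial_x^2z+uz$ on $(0,1)$, with fixed ends and $u\in L^2(Q)$. In \cite{YLO}, the time exceeds $4$, and the prescribed displacement $z_d\in H^2\cap H_0^1$ must have $z_d''/z_d$ bounded on $\{z_d\neq0\}$. By Theorems \ref{time} and \ref{exist}, displacement and velocity can both be prescribed, and $(P)$ is solvable for all nonzero $y_0,y_d\in H_0^1\times L^2$ exactly when $T\ge2$. If both states have full support, every $T>0$ is sufficient. For $T>2$, Theorem \ref{pmp} gives the optimality system.

\begin{rem}
Let $G$ be smooth. The change of control $u\mapsto u+G(z)$ identifies the trajectories of $\Box z=uz+zG(z)$ with those of (\ref{sys}). So Theorem \ref{time} also holds for this semilinear string, with no sign or growth condition on $G$. The same applies on closed manifolds when $s+1>d/2$.
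\end{rem}

\subsection{Sphere and free membrane}

On the unit sphere $\mathbb S^2$, with $L^2$ potentials acting everywhere, all nonzero states of finite energy are joined in time $T$ if and only if $T\ge2\pi$. If $\omega$ is a cap strictly larger than a hemisphere, then $(E_\pi^c)$ holds and $L<\pi/2$. By Theorem \ref{global}, every $T\ge7\pi$ is sufficient.

For a smooth bounded planar domain with the Neumann condition, $s=0$ and $\omega=M^\circ$, property $(E_{T_0})$ holds for every $T_0>0$. So every $T>2D$ is sufficient, where $D$ is the intrinsic diameter.

\subsection{Circular membrane with fixed boundary}

Let $M$ be the unit disc with the Dirichlet condition, and let $s=0$. For every $\omega$, $T$ and $y_0$, the attainable set is meagre. In particular, $(E^c_{T_0})$ cannot be replaced by $(E_{T_0})$ in the Dirichlet case of Theorem \ref{global}.

To see this, take normalized eigenfunctions $e_k$, with eigenvalues $\lambda_k^2$, whose mass concentrates at the boundary (the whispering gallery modes). For $\|u\|\le n$, the function $z$ vanishes on the boundary and stays in a compact subset of $L^8(0,T;C(M))$. Hence $ze_k\to0$ in $L^2((0,T)\times M)$, uniformly in $u$. The coefficient of $e_k$ in the second component of $y(T)-S(T)y_0$ is
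$$\int_0^T\cos(\lambda_k(T-t))\,\langle u(t),z(t)e_k\rangle_{L^2}\,dt,$$
and it tends to zero uniformly in $u$. So the states attained with $\|u\|\le n$ form a nowhere dense set.

This obstruction disappears for smooth states: if $\omega=M^\circ$, any two nonzero smooth states are joined in every time $T>2D$ by a potential that is smooth on $[0,T]\times M$. Indeed, take $s$ large and $T_0$ small, and let $\mathcal N_0=\mathcal N_1$ be a small neighbourhood of $(e,0)$, where $e>0$ is the first eigenfunction. Let $z^0,z^1$ be free solutions with smooth data in this neighbourhood at the times $0$ and $T_0$ respectively. On $[0,T_0]$ both are bounded below by a positive multiple of $\dist(x,\partial M)$. So is $z=\chi z^0+(1-\chi)z^1$, where the cutoff $0\le\chi(t)\le1$ equals $1$ near $0$ and $0$ near $T_0$. Since $\Box z$ vanishes on the boundary, the potential $\Box z/z$ is smooth. The controls of Lemma \ref{amp} preserve smoothness, so the proof of Theorem \ref{global} applies. This argument works on every $M$ with the Dirichlet condition.

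\section{Conclusion}

Under $(H)$, potentials with compact support in $\omega$ join an open dense set of pairs of states in exactly those times in which the additive equation is controllable from a compact subset of $\omega$. After an explicit additional time, they join all nonzero states. The attainability assumption in the problem $(P)$ can therefore be checked on the geometry of $\omega$. We have not determined the least time for joining all nonzero states when $\omega$ is a proper subset of $M^\circ$. The energy space in dimension $d\ge3$, and the existence of multipliers for every target in dimension $d\ge2$, are also left open.

\end{document}
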